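\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{tcolorbox}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\congest{\textsc{Congest}\xspace}
\newcommand\Det{\mathsf{D}}
\newcommand\Ran{\mathsf{R}}
\newcommand\ind{\mathrm{ind}}
\newcommand\cc{\mathsf{cc}}
\newcommand\Vol{\operatorname{Vol}}
\newcommand\KL{\operatorname{KL}}

\title{A Near-Quadratic Separation Between Deterministic and Randomized Distributed Detection of Induced Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed clique listing has been derandomized, and so have several detection algorithms for paths and cycles. This raises the question of whether randomness ever gives a polynomial advantage in finding a fixed subgraph in the \congest model. We show that it does for induced subgraphs. For every $\epsilon>0$, there is a connected graph whose induced copies can be detected in $O(n)$ rounds with one-sided error, but require $\Omega(n^{2-\epsilon})$ rounds deterministically.

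We also bound the advantage of randomness for every fixed connected pattern, using the unrestricted local computation that the model allows. If detection takes $R$ randomized rounds on all $n$-vertex graphs, then it takes $\tilde O(n^{3/2}+n^{4/3}R^{2/3})$ deterministic rounds in the induced case and $\tilde O(n^{3/2}+nR^{1/2})$ in the non-induced case. Thus, a gap that reaches near-quadratic time cannot start polynomially below $n$, and the gap from linear to near-quadratic does not occur for non-induced subgraphs. For these, every deterministic lower bound obtained by a two-party reduction across a fixed cut also holds for randomized algorithms, up to an $O(\log^2 n)$ factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed subgraph detection, the vertices of a network must decide whether it contains a copy of a fixed graph $H$, called the \emph{pattern}. We study this task in the \congest model, where each link carries $O(\log n)$ bits per synchronous round. The pattern may be sought as an induced or as a non-induced subgraph.

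Many of the fastest algorithms in this area were first found with the help of randomness, which was later removed. Censor-Hillel, Leitersdorf, and Vulakh~\cite{CLV22} asked whether randomized and deterministic algorithms can be separated for clique listing, and showed that they agree up to an $n^{o(1)}$ factor. Chang, Huang, and Su~\cite{CHS24} reduced this factor to a polylogarithmic one. Deterministic counterparts are also known for detecting trees~\cite{KR17}, even cycles~\cite{FLMT25}, and several short induced paths and cycles~\cite{Ewa26}. Each of these results relies on the structure of its pattern, and the general question remained open.
\begin{tcolorbox}
Is there a fixed pattern that can be detected polynomially faster in \congest with randomness than without it, and how large can the gap be?
\end{tcolorbox}

We answer the first part affirmatively, with a gap that reaches almost to the trivial bound of $O(n^2)$ rounds. Denote by $\Det_H(n)$ and $\Ran_H(n)$ the deterministic and the bounded-error randomized round complexities of non-induced $H$ detection, and by $\Det^\ind_H(n)$ and $\Ran^\ind_H(n)$ those of induced $H$ detection. Throughout, networks are arbitrary graphs on $\{1,\dots,n\}$, not necessarily connected, and local computation is free.

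\begin{theorem}
\label{thm:separation}
For every constant $k\ge 3$, there is a connected graph $H_k$ on $4k+6$ vertices with
\[
\Ran^\ind_{H_k}(n)=\Theta(n/\log n)
\qquad\text{and}\qquad
\Det^\ind_{H_k}(n)=\Omega\bigl(n^{2-2/k}/\log n\bigr).
\]
The randomized algorithm has one-sided, polynomially small error. The deterministic lower bound holds on networks of diameter $3$, and it also holds for the expected running time of zero-error algorithms.
\end{theorem}

The graph $H_k$ is a clique with four additional vertices. To our knowledge, no polynomial gap was previously known for any fixed pattern. With arbitrary $O(\log n)$-bit identifiers, the randomized algorithm takes $O(n)$ rounds.

Our second result is a derandomization that applies to all connected patterns, including those whose complexity is unknown.

\begin{theorem}
\label{thm:derandomization}
For every fixed connected graph $H$,
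\[
\Det_H(n)=\tilde O\bigl(n^{3/2}+n\cdot\Ran_H(n)^{1/2}\bigr)
\qquad\text{and}\qquad
\Det^\ind_H(n)=\tilde O\bigl(n^{3/2}+n^{4/3}\cdot\Ran^\ind_H(n)^{2/3}\bigr).
\]
\end{theorem}

Suppose that deterministic detection of a pattern takes $\Omega(n^{2-\epsilon})$ rounds, for some $\epsilon<1/2$. By Theorem~\ref{thm:derandomization}, randomized detection takes $\tilde\Omega(n^{1-3\epsilon/2})$ rounds in the induced case. The exponent $1$ in Theorem~\ref{thm:separation} is therefore the smallest for which the deterministic exponent can approach $2$. In the non-induced case, randomized detection takes $\tilde\Omega(n^{2-2\epsilon})$ rounds, so Theorem~\ref{thm:separation} has no non-induced analogue.

Our third result concerns the standard method for proving lower bounds. Split the vertices into two parts, and fix a set of $C\ge1$ edges between them. Give each of two parties the graph induced on one part, and let $\cc$ be the deterministic communication complexity of detecting $H$ in the whole graph. Simulating a distributed algorithm shows that it needs $\Omega(T)$ rounds, where $T=\cc/(C\log n)$. We call $T$ the \emph{two-party bound} of the cut. Up to a constant factor, it is the most that a family of lower bound graphs~\cite{CKP17} on this cut can give.

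\begin{theorem}
\label{thm:two-party}
Let $H$ be a fixed connected graph. If $T$ is a two-party bound for non-induced $H$ detection on $n$ vertices, then $\Ran_H(n)=\Omega(T/\log^2 n)$. If $T$ is a two-party bound for induced $H$ detection, then $\Ran^\ind_H(n)=\Omega(T/(n\log n))$.
\end{theorem}

Hence, this method cannot prove a polynomial gap for any connected non-induced pattern. For induced patterns it cannot prove a gap larger than $O(n\log n)$, and Theorem~\ref{thm:separation} attains $n^{1-2/k}$.

We do not settle whether some non-induced pattern has a smaller polynomial gap. Theorem~\ref{thm:derandomization} never gives a bound below $n^{3/2}$, so it says nothing new about cliques or other patterns with fast deterministic algorithms.

\subsection{Background and Challenges}

\paragraph{Equality versus disjointness.}
Randomness is known to help in \congest for other tasks. Censor-Hillel, Khoury, and Paz~\cite{CKP17} gave a quadratic deterministic lower bound, and a fast randomized algorithm, for checking that two designated weighted subgraphs are identical under a given correspondence. Their lower bound is a reduction from the equality problem, and so is ours.

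In subgraph detection, however, the input comes with no designated parts and no correspondence. The pattern itself has to establish them, and the randomized algorithm has to work on every network. Moreover, a copy is a conjunction of conditions on pairs of vertices. If one such pair is on each side of a cut, the parties naturally face set disjointness, which is hard for randomized protocols too. We need a pattern that can express the equality of $n^2$ bits across a tiny cut, but that cannot express disjointness of a comparable size across such a cut in any network.

\paragraph{Derandomizing an unknown algorithm.}
Every derandomization mentioned above starts from a specific algorithm. For a general pattern, we only know that some algorithm exists. One can reduce its error until a single choice of random bits works for all $2^{\Theta(n^2)}$ networks, but this costs $\Theta(n^2)$ repetitions. In the \textsc{Local} model the repetitions can be avoided because messages are unbounded~\cite{RG20}. With bounded messages, we need a different way to benefit from the existence of a randomized algorithm.

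\subsection{Our Approach}

\paragraph{A pattern with a movable edge.}
The graph $H_k$ has two special pairs of vertices, $uv$ and $u'v'$. The first is an edge and the second is not, and moving the edge from one pair to the other gives an isomorphic graph. Once the rest of a copy is in place, the copy exists exactly when the two pairs \emph{differ}. In addition, $H_k$ has adjacent vertices $z$ and $z'$ such that, after an exchange of neighborhoods, $z$ sees all pairs except $u'v'$ and $z'$ sees all pairs except $uv$. Detection in any network then reduces to equality tests between neighbors, which fingerprints solve in $O(1)$ rounds. For the lower bound, we encode the name of a vertex by $k$ of its neighbors, an idea of Fischer, Gonen, Kuhn, and Oshman~\cite{FGKO18}.

\paragraph{A dimension that controls both complexities.}
Partition the network into clusters, and fix the edges between them. A potential copy of $H$ splits into \emph{pieces}, one in each cluster that it meets. We call a set of potential copies \emph{shattered} if every way of choosing one piece from each is realized by some $H$-free graph. Let $d$ be the largest size of a shattered set.

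On one hand, the clusters can solve detection deterministically by announcing $\tilde O(d)$ pieces. They track a weighted count of shattered sets, and announce only pieces that shrink it by a constant factor. This is a multi-party version of the halving argument that Alon, Hanneke, Holzman, and Moran~\cite{AHHM21} use to disambiguate partial concept classes.

On the other hand, a shattered set forces every randomized algorithm to send $\Omega(d)$ bits between clusters in the non-induced case, and $\Omega(\sqrt d)$ bits in the induced case. Here we use the information method of Bar-Yossef, Jayram, Kumar, and Sivakumar~\cite{BJKS04}. The new difficulty is that different choices of pieces may be realized by unrelated graphs, so there is no evident instance of disjointness to embed. We show that the graph spanned by about $\sqrt d$ random pieces reveals almost nothing about the choice made for one further potential copy, and that this suffices.

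\paragraph{Clusters with few edges between them.}
To use the dimension in \congest, each cluster must act as a single party. For $L\ge 4n^{3/2}$, we partition a network of small diameter into clusters that can each be gathered at one vertex in $\tilde O(L)$ rounds, with only $O(n^2/L)$ edges between clusters. With so few edges, a fast randomized algorithm sends few bits between clusters, so $d$ is small. Balancing $L$ against $d$ gives Theorem~\ref{thm:derandomization}. The resulting algorithm never runs the randomized one, which appears only in the analysis.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the model and the tools that we cite. Section~\ref{sec:separation} proves Theorem~\ref{thm:separation}. Section~\ref{sec:dimension} develops the dimension and proves Theorem~\ref{thm:two-party}. Section~\ref{sec:clusters} constructs the clusters, and Section~\ref{sec:wrapper} combines these ingredients into Theorem~\ref{thm:derandomization}.

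\subsection{Further Related Work}

\textbf{Non-induced subgraphs.}
Listing $K_p$ takes $\tilde\Theta(n^{1-2/p})$ rounds~\cite{CPSZ21,CCGL21,FGKO18}, and the deterministic algorithms~\cite{CLV22,CHS24} build on the expander tools of~\cite{CS20}. Polynomial lower bounds for detection are known for cycles~\cite{DKO14,KR17} and cliques on at least four vertices~\cite{CK18}. Some fixed patterns require $n^{2-\epsilon}$ rounds~\cite{FGKO18}, while every fixed pattern has a subquadratic randomized algorithm~\cite{EFF22}. These lower bounds reduce from set disjointness and apply to randomized algorithms, in line with Theorem~\ref{thm:two-party}. See~\cite{C21} for a survey.

\textbf{Induced subgraphs.}
Lower bounds for induced cycles and paths, which again apply to randomized algorithms, appear in~\cite{LM21,NK21,Miy25}. Censor-Hillel and Ewaied~\cite{CE26} detect induced $P_4$, $P_5$, and $P_6$ by randomized counting modulo $2$. Ewaied~\cite{Ewa26} matches the bounds for $P_4$ and $P_5$ deterministically, and detects induced $C_5$, $C_6$, and $C_7$ in $\tilde O(n)$ rounds, using randomness for $C_7$. That work also shows that the random colorings of~\cite{CE26} cannot be replaced by a small fixed family, which limits one technique rather than all algorithms. Its $P_5$ algorithm rests on an equality test between sets of vertices that can be carried out deterministically. Theorem~\ref{thm:separation} shows that such tests can be inherently expensive.

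\textbf{Gathering and communication.}
Collecting a well-connected part of the network at a single vertex is used in~\cite{EFF22,Miy25}, and flows are used to collect neighborhoods in~\cite{Ewa26}. Protocols that announce only those parts of the input that guarantee progress go back to Yannakakis~\cite{Yan91}.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$ and denote by $N[v]$ the closed neighborhood of $v$. The pattern $H$ is a fixed connected graph with $h\ge2$ vertices, and hidden constants may depend on it. Logarithms are in base $2$ unless written $\ln$.

\textbf{The model.}
The network is a simple graph on $[n]$. Each vertex knows $n$, its own identifier, and those of its neighbors. An algorithm detects $H$ if some vertex rejects when the network contains a copy, and all vertices accept otherwise. A bounded-error algorithm must be correct with probability at least $2/3$ on every network. Our lower bounds allow shared randomness, and our randomized algorithm does not need it. We count every algorithm as taking at least one round.

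We use the following two classical results.

\begin{theorem}[Set Disjointness \cite{KS92,Raz92}]
\label{thm:disj}
Two parties holding $x,y\in\{0,1\}^m$ need $\Omega(m)$ bits of communication to decide with error at most $1/3$ whether $x_i=y_i=1$ for some $i$, even with shared randomness.
\end{theorem}

\begin{theorem}[Packet Scheduling \cite{LMR94}]
\label{thm:lmr}
Suppose that packets are assigned simple paths of length at most $a$, and that each edge lies on at most $b$ of the paths. Then there is a schedule that delivers all packets in $O(a+b)$ steps, with at most one packet crossing each edge in each step.
\end{theorem}

\textbf{Information.}
We denote total variation distance by $\|\mu-\mu'\|$, and use three standard facts.
\begin{enumerate}
\item[(I1)] If $X_1,\dots,X_m$ are independent, then $\sum_i I(X_i;Y)\le I(X_1,\dots,X_m;Y)$.
\item[(I2)] Pinsker's inequality gives $\|\mu-\mu'\|\le\sqrt{\KL(\mu\,\|\,\mu')/2}$.
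\item[(I3)] If $\xi$ is a fair bit and $Y$ has distribution $\mu_\xi$, then $\|\mu_0-\mu_1\|\le\sqrt{2I(\xi;Y)}$. This follows by applying (I2) to each of $\mu_0,\mu_1$ and their average.
\end{enumerate}

\section{Separating Randomized from Deterministic Detection}
\label{sec:separation}

We begin with the pattern of Theorem~\ref{thm:separation}.

\begin{definition}[The Pattern $H_k$]
\label{def:pattern}
The \emph{core} of $H_k$ is a clique on the $4k+2$ vertices $z,z'$ and $a_i,b_i,a_i',b_i'$ for $i\in[k]$. There are four \emph{outer} vertices $u,v,u',v'$, whose neighbors in the core are
\begin{align*}
u&:\ z,a_1,\dots,a_k, & u'&:\ z',a_1',\dots,a_k',\\
v&:\ z,b_1,\dots,b_k, & v'&:\ z',b_1',\dots,b_k'.
\end{align*}
The only edge between outer vertices is $uv$.
\end{definition}

\begin{definition}[Frame]
\label{def:frame}
A \emph{frame} in $G$ is an injective map $\psi:V(H_k)\to V(G)$ that preserves adjacency and non-adjacency on all pairs except possibly $uv$ and $u'v'$. It is \emph{unbalanced} if exactly one of $\psi(u)\psi(v)$ and $\psi(u')\psi(v')$ is an edge of $G$.
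\end{definition}

Exchanging each primed vertex with its unprimed counterpart is an automorphism of $H_k-uv$, so $H_k-uv+u'v'$ is isomorphic to $H_k$. Therefore, $G$ contains an induced $H_k$ if and only if it has an unbalanced frame.

\subsection{The Randomized Algorithm}

\begin{lemma}
\label{lem:algorithm}
For every constant $\gamma>0$, induced $H_k$ can be detected in $O(n/\log n)$ rounds, with one-sided error at most $n^{-\gamma}$.
\end{lemma}

\begin{proof}
Every vertex sends its neighborhood to all of its neighbors as an $n$-bit vector, in $O(n/\log n)$ rounds. Afterwards, a vertex $p$ knows whether a pair is an edge whenever one of its endpoints is in $N[p]$.

For an ordered pair $(p,p')$ of neighbors, let $\psi_1,\dots,\psi_m$ be the frames with $\psi(z)=p$ and $\psi(z')=p'$, in lexicographic order. We claim that both vertices can compute this list. In $H_k$, the set $N[z]$ contains all vertices except $u'$ and $v'$. To test a map $\psi$, the vertex $p$ first checks that the images of all other vertices lie in $N[p]$. If they do, then the image of every pair except $u'v'$ has an endpoint in $N[p]$. So $p$ can decide whether $\psi$ is a frame, and also whether $\psi(u)\psi(v)$ is an edge. Symmetrically, $p'$ can decide whether $\psi$ is a frame, and whether $\psi(u')\psi(v')$ is an edge.

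Thus $p$ knows the string $x\in\{0,1\}^m$ that records which of the pairs $\psi_i(u)\psi_i(v)$ are edges, and $p'$ knows the corresponding string $y$ for the pairs $\psi_i(u')\psi_i(v')$. One of these frames is unbalanced exactly when $x\ne y$.

We have $m\le n^{4k+6}$. View $x$ and $y$ as polynomials of degree less than $m$ over a fixed prime field whose size is between $n^{4k+6+\gamma}$ and twice that. The vertex $p$ sends a random point and the value of $x$ at that point, and $p'$ rejects if the value of $y$ is different. This takes $O(1)$ rounds, in parallel for all ordered pairs of neighbors. If $x=y$, then $p'$ does not reject in this test. Otherwise, it rejects with probability at least $1-n^{-\gamma}$.
\end{proof}

With arbitrary identifiers, neighborhoods can be sent as lists, and the same algorithm takes $O(\Delta)$ rounds, where $\Delta$ is the maximum degree.

\subsection{The Lower Bounds}

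Both lower bounds use networks of the following form, in which we can locate all copies of $H_k$.

\begin{definition}[Blow-Up]
\label{def:blowup}
A graph $G$ is a \emph{blow-up} if its vertices are partitioned into classes $V_w$, for $w\in V(H_k)$, such that:
\begin{enumerate}
\item Every edge joins two classes whose indices are adjacent in $H_k+u'v'$.
\item Each core class is completely joined to all other core classes except at most one.
\end{enumerate}
A frame $\psi$ in a blow-up is \emph{aligned} if $\psi(w)\in V_w$ for all $w$.
\end{definition}

\begin{lemma}
\label{lem:rigid}
A blow-up contains an induced $H_k$ if and only if it has an unbalanced aligned frame.
\end{lemma}

\begin{proof}
An unbalanced frame gives an induced copy. Conversely, consider an induced copy, and let $Z$ be its core. The vertices of $Z$ lie in distinct classes, whose indices form a clique of size $4k+2$ in $H_k+u'v'$. An outer vertex has degree $k+2<4k+1$ in that graph, so $Z$ consists of one vertex from each core class.

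Each of the other four vertices of the copy has exactly $k+1$ neighbors in $Z$. A vertex of a core class has at least $4k>k+1$ neighbors in $Z$, so these four vertices lie in outer classes. A vertex of an outer class $V_w$ can be adjacent only to the $k+1$ members of $Z$ that correspond to core neighbors of $w$. Hence, each of the four is adjacent to all such members. Their neighborhoods in $Z$ are distinct, so they lie in four different classes.

The copy thus has one vertex in each class. There are no edges between $V_u\cup V_v$ and $V_{u'}\cup V_{v'}$, so these vertices form an aligned frame. The four outer vertices span exactly one edge, so the frame is unbalanced.
\end{proof}

\begin{lemma}
\label{lem:det-lower}
Every zero-error algorithm for induced $H_k$ detection takes $\Omega(n^{2-2/k}/\log n)$ rounds in expectation on some network of diameter at most $3$.
\end{lemma}

\begin{proof}
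Let $c$ be the largest integer with $4c^k+4kc+2\le n$, so $c=\Theta(n^{1/k})$. For Boolean matrices $x,y$ whose rows and columns are indexed by $[c]^k$, define a blow-up $G(x,y)$ as follows.
\begin{itemize}
\item The classes $V_z$ and $V_{z'}$ are the single vertices $z$ and $z'$. Every other core class is $V_w=\{w\}\times[c]$, and every outer class is $V_w=\{w\}\times[c]^k$.
\item For each $i$, the classes $V_{a_i}$ and $V_{a_i'}$ are joined by the perfect matching that pairs equal second coordinates, and so are $V_{b_i}$ and $V_{b_i'}$. All other pairs of core classes are completely joined.
\item The vertex $(u,\alpha)$ is adjacent to $z$ and to $(a_i,\alpha_i)$ for all $i$. The vertex $(v,\beta)$ is adjacent to $z$ and to $(b_i,\beta_i)$ for all $i$. The same holds with primes.
\item The vertices $(u,\alpha)$ and $(v,\beta)$ are adjacent if $x_{\alpha\beta}=1$. The vertices $(u',\alpha)$ and $(v',\beta)$ are adjacent if $y_{\alpha\beta}=1$.
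\end{itemize}
To reach exactly $n$ vertices, add vertices to $V_u$ that are adjacent only to $z$. They belong to no aligned frame. Every vertex is adjacent to $z$ or $z'$, and these two are adjacent, so the diameter is at most $3$.

An aligned frame that uses $(u,\alpha)$ must use $(a_i,\alpha_i)$ for all $i$. It must then use $(a_i',\alpha_i)$ for all $i$, and hence $(u',\alpha)$. Likewise, if it uses $(v,\beta)$, then it uses $(v',\beta)$. Conversely, every pair $(\alpha,\beta)$ defines an aligned frame in this way. By Lemma~\ref{lem:rigid}, the graph $G(x,y)$ contains an induced $H_k$ if and only if $x\neq y$.

The cut between primed and unprimed classes is independent of $x$ and $y$, and has at most $(2kc+1)^2$ edges. Suppose that the expected running time is at most $t$ on all of these networks. By Markov's inequality and averaging, we can fix the random bits so that at least half of the $2^{c^{2k}}$ networks $G(x,x)$ are accepted within $2t$ rounds. Suppose that two of them, $G(x,x)$ and $G(y,y)$, send the same messages across the cut. Then in $G(x,y)$, the unprimed vertices behave as in the first network and the primed vertices behave as in the second. All vertices accept, which is an error.

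These sequences of messages are therefore distinct, which gives $t\cdot O(c^2\log n)\ge c^{2k}-1$. Hence $t=\Omega(c^{2k-2}/\log n)$, as required.
\end{proof}

\begin{lemma}
\label{lem:rand-lower}
Every bounded-error algorithm for induced $H_k$ detection takes $\Omega(n/\log n)$ rounds.
\end{lemma}

\begin{proof}
Let each of $V_u,V_v,V_{a_1},V_{b_1}$ be indexed by $[N]$, where $N=\Theta(n)$, and let all other classes be single vertices. Join $V_u$ to $V_v$, and $V_{a_1}$ to $V_{b_1}$, by the matchings that pair equal indices. Given $x,y\in\{0,1\}^{N\times N}$, join $(u,i)$ to $(a_1,j)$ if $x_{ij}=1$, and join $(v,i)$ to $(b_1,j)$ if $y_{ij}=1$. Completely join all other pairs of classes that are adjacent in $H_k$, and pad to $n$ vertices as before.

This is a blow-up with no edge between $V_{u'}$ and $V_{v'}$. An unbalanced aligned frame must use $(u,i),(v,i),(a_1,j),(b_1,j)$ for some $i$ and $j$, and such a frame exists exactly when $x_{ij}=y_{ij}=1$. One party simulates $V_u\cup V_{a_1}$, and the other simulates the rest. The cut has $O(n)$ edges, so Lemma~\ref{lem:rigid} and Theorem~\ref{thm:disj} give a bound of $\Omega(N^2/(n\log n))$ rounds.
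\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Lemmas~\ref{lem:algorithm} and~\ref{lem:rand-lower} give the randomized complexity. Lemma~\ref{lem:det-lower} gives the lower bound for zero-error algorithms, which include the deterministic ones.
\end{proof}

\section{The Dimension of a Layout}
\label{sec:dimension}

From now on, $H$ is any fixed connected pattern. We treat the induced and non-induced problems together. The words \emph{copy} and \emph{$H$-free} refer to whichever problem is being solved.

\begin{definition}[Layout]
\label{def:layout}
A \emph{layout} on a set $S\subseteq[n]$ is a partition of $S$ into \emph{clusters}, together with a set $E_0$ of \emph{crossing edges}, each joining two different clusters. A graph on $S$ \emph{conforms} to the layout if its edges between different clusters are exactly $E_0$.
\end{definition}

\begin{definition}[Candidate, Piece]
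\label{def:piece}
An injective map $\varphi:V(H)\to S$ is \emph{correct} on a pair of vertices of $H$ if it sends the pair to an edge whenever the pair is an edge of $H$ and, in the induced problem, to a non-edge otherwise.

The map $\varphi$ is a \emph{candidate} if it is correct, with respect to $E_0$, on every pair that it sends to two different clusters. A \emph{piece} of $\varphi$ is a pair $(\varphi,Q)$, where $Q$ is a cluster that meets the image of $\varphi$. The vertices of the piece are those of the image that lie in $Q$. A graph \emph{satisfies} the piece if $\varphi$ is correct in that graph on every pair that it sends into $Q$.
\end{definition}

There are at most $n^h$ candidates, and each has between $1$ and $h$ pieces, so a piece can be named with $O(\log n)$ bits. Pieces of different candidates are distinct objects, even if they impose the same condition. A conforming graph contains a copy of $H$ if and only if it satisfies all pieces of some candidate.

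\begin{definition}[Shattered Set, Dimension]
\label{def:dimension}
A set $F$ of pieces is \emph{feasible} if some conforming $H$-free graph satisfies all of them. A set $W$ of candidates is \emph{$F$-shattered} if, for every choice of one piece from each member of $W$, the chosen pieces together with $F$ form a feasible set. The \emph{dimension} of the layout is the largest size of an $\emptyset$-shattered set, or $0$ if there is none.
\end{definition}

Subsets of feasible sets are feasible, and the set of all pieces of a candidate is never feasible. These notions depend only on the layout, and not on the edges that are actually present inside the clusters.

\subsection{A Deterministic Protocol}

Let $j_F(\varphi)$ be the number of pieces of $\varphi$ that are not in $F$. If $\varphi$ belongs to an $F$-shattered set, then $j_F(\varphi)\ge2$, since otherwise a single choice would complete it. Define the potential
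\[
\Psi(F)=\sum_{W\text{ is $F$-shattered}}\ \prod_{\varphi\in W}\bigl(j_F(\varphi)-1\bigr).
\]
If $F$ is feasible, the empty set contributes $1$, so $\Psi(F)\ge1$. Otherwise, $\Psi(F)=0$. For a layout of dimension $d$,
\begin{equation}
\label{eq:initial}
\Psi(\emptyset)\le\sum_{i=0}^{d}(hn^h)^i\le(1+hn^h)^d .
\end{equation}

\begin{lemma}
\label{lem:potential}
If $F$ is feasible, then every candidate $\varphi$ has a piece $P\notin F$ with
\[
\Psi(F\cup\{P\})\le(1-1/h)\,\Psi(F).
\]
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_j$ be the pieces of $\varphi$ outside $F$, and let $F_i=F\cup\{P_i\}$. As $F$ is feasible, we have $1\le j\le h$. It suffices to prove
\begin{equation}
\label{eq:sum}
\sum_{i=1}^j\Psi(F_i)\le(j-1)\Psi(F).
\end{equation}
Group the sets of candidates into pairs $W$ and $W^+=W\cup\{\varphi\}$, where $\varphi\notin W$. We compare the contributions of each pair to the two sides of~\eqref{eq:sum}.

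Every $F_i$-shattered set is $F$-shattered, and subsets of shattered sets are shattered. So a pair contributes nothing unless $W$ is $F$-shattered, which we now assume. Let $\omega$ be the contribution of $W$ to $\Psi(F)$. Its contribution to $\Psi(F_i)$ is either $\omega$ or $0$, because $P_i$ is not a piece of any member of $W$.
\begin{enumerate}
\item Suppose that $W^+$ is $F$-shattered, so $j\ge2$. The pair contributes $\omega+\omega(j-1)=\omega j$ to $\Psi(F)$, and at most $\omega+\omega(j-2)=\omega(j-1)$ to each $\Psi(F_i)$. Its contribution to the left side of~\eqref{eq:sum} is at most $(j-1)\cdot\omega j$.
\item Suppose that $W^+$ is not $F$-shattered, and take a choice of pieces that shows this. The piece chosen from $\varphi$ is not in $F$, because $W$ is $F$-shattered. It is therefore some $P_i$, and $W$ is not $F_i$-shattered for this $i$. The pair contributes $\omega$ to $\Psi(F)$, and at most $(j-1)\omega$ to the left side.
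\end{enumerate}
Summing over all pairs gives~\eqref{eq:sum}.
\end{proof}

Lemma~\ref{lem:potential} suggests Algorithm~\ref{alg:announce}. The set $F$ is public, so everyone who knows the layout can evaluate the potential. Whether $G$ satisfies a piece in a cluster $Q$ depends only on $G[Q]$.

\begin{algorithm}[ht]
\caption{Detect $H$ in a graph $G$ that conforms to a known layout}
\label{alg:announce}
\begin{algorithmic}[1]
\State $F\gets\emptyset$
\While{$F$ is feasible}
\If{$G$ satisfies some piece $P\notin F$ with $\Psi(F\cup\{P\})\le(1-1/h)\Psi(F)$}
\State Announce the lexicographically first such piece, and add it to $F$
\Else
\State Accept and halt
\EndIf
\EndWhile
\State Reject
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:announce}
On a layout of dimension $d$, Algorithm~\ref{alg:announce} halts after $O((d+1)\log n)$ iterations. It rejects if and only if $G$ contains a copy of $H$.
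\end{lemma}

\begin{proof}
The potential is at least $1$ while $F$ is feasible. The number of iterations is therefore at most $h\ln(1+\Psi(\emptyset))+1$, and~\eqref{eq:initial} gives the stated bound.

The graph $G$ conforms to the layout and always satisfies $F$. If $F$ becomes infeasible, then $G$ is not $H$-free. Conversely, if $G$ contains a copy, then it satisfies all pieces of some candidate. By Lemma~\ref{lem:potential}, one of these pieces can be announced whenever $F$ is feasible, so the algorithm never accepts.
\end{proof}

\subsection{Randomized Algorithms Bound the Dimension}

\begin{lemma}
\label{lem:dimension}
A layout with $C$ crossing edges has dimension $O(\Ran_H(n)\,C\log n)$ for the non-induced problem, and dimension $O\bigl((\Ran^\ind_H(n)\,C\log n)^2\bigr)$ for the induced problem.
\end{lemma}

\begin{proof}
Let $W$ be an $\emptyset$-shattered set of size $d\ge1$, and fix a bounded-error algorithm that runs in $R$ rounds on all networks on $[n]$. Every member of $W$ has at least two pieces. Since $H$ is connected, each of these pieces lies in a cluster that touches a crossing edge. Call the clusters that touch crossing edges \emph{players}. There are at most $2C$ of them.

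\paragraph{Step 1: A protocol between the players.}
The input of a player is a set of \emph{active} vertices in its cluster, and a graph on them. The inputs define a network on $[n]$, whose edges are those of the input graphs and the crossing edges with two active endpoints. All inactive vertices are isolated.

The players simulate the algorithm on this network using a shared board, with all random bits made public. They first write which endpoints of crossing edges are active. They then write every message that is sent over a crossing edge. Finally, each player writes whether one of its vertices rejects. With padding, they write exactly $\ell=O(RC\log n)$ bits.

The \emph{transcript} $\Pi$ consists of the random bits and the board. It determines whether some vertex rejects, since vertices outside the players are isolated. As in any such protocol, the tuples of inputs that are consistent with a given transcript form a product set.

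\paragraph{Step 2: A random $H$-free network.}
For every function $\sigma$ that chooses one piece from each member of $W$, fix a conforming $H$-free graph $G^\sigma$ that satisfies the chosen pieces. Put
\[
\eta=\frac{1}{100h^3}\qquad\text{and}\qquad s=\lceil\ell/\eta\rceil .
\]
Draw $\sigma$ uniformly. Independently, draw uniform members $\varphi_1,\dots,\varphi_s$ of $W$ and fair bits $\xi_1,\dots,\xi_s$. Let $P_i=\sigma(\varphi_i)$, and call $P_i$ active if $\xi_i=1$. A vertex is active if it belongs to an active piece.

In the non-induced problem, a player's graph consists of the edges required by its active pieces. In the induced problem, it is the subgraph of $G^\sigma$ induced by its active vertices. Apart from isolated vertices, the network is a subgraph of $G^\sigma$ in the first case, and an induced subgraph in the second. In both cases it is $H$-free.

Let the \emph{record} $\Sigma_i$ consist of $\varphi_1,\dots,\varphi_i$ and $P_1,\dots,P_i$. In the induced problem, it also contains the subgraph of $G^\sigma$ induced by the vertices of $P_1,\dots,P_i$. Given $\Sigma_s$, the input of each player is determined by the bits $\xi_i$ of the pieces in its own cluster.

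\paragraph{Step 3: Two information bounds.}
The bits $\xi_i$ are independent given $\Sigma_s$. The random bits of the algorithm are independent of them and of $\Sigma_s$. By (I1), we get $\sum_i I(\xi_i;\Pi\mid\Sigma_s)\le\ell$. The terms of this sum are equal by symmetry, so
\begin{equation}
\label{eq:info1}
I(\xi_s;\Pi\mid\Sigma_s)\le\ell/s\le\eta .
\end{equation}

Given $\varphi_1,\dots,\varphi_{s-1}$, which are independent of $\sigma$, the record $\Sigma_{s-1}$ has entropy at most
\[
\Lambda=\begin{cases}
s\log h&\text{in the non-induced problem,}\\
s\log h+(hs)^2&\text{in the induced problem.}
\end{cases}
\]
The values $\sigma(\varphi)$ for $\varphi\in W$ are independent, and $\varphi_s$ is independent of $(\sigma,\Sigma_{s-1})$. Applying (I1) again,
\begin{equation}
\label{eq:info2}
I(P_s;\Sigma_{s-1}\mid\varphi_s)
=\frac1d\sum_{\varphi\in W}I(\sigma(\varphi);\Sigma_{s-1})
\le\frac1d\,I(\sigma;\Sigma_{s-1})\le\frac{\Lambda}{d}.
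\end{equation}
We show that $d<\Lambda/\eta$, which proves the lemma because $s=O(\ell)$. Assume for contradiction that $\Lambda/d\le\eta$.

\paragraph{Step 4: Fixing the records.}
Add~\eqref{eq:info1} and~\eqref{eq:info2}, and average over the values of $(\Sigma_{s-1},\varphi_s)$. There is a value $(\Sigma,\varphi)$ such that, conditioned on it:
\begin{enumerate}
\item[(a)] The divergence of $P_s$ from the uniform distribution on the pieces of $\varphi$ is at most $2\eta$.
\item[(b)] The conditional information $I(\xi_s;\Pi\mid\Sigma_s)$ is at most $2\eta$.
\end{enumerate}
Number the pieces of $\varphi$ from $1$ to $j\le h$. By (a) and (I2), the piece $P_s$ equals each of them with conditional probability at least $1/h-\sqrt\eta\ge1/(2h)$. By (b), for each $a\in[j]$ there is then a value $\Sigma^a$ of $\Sigma_s$ that extends $\Sigma$, ends with the $a$-th piece of $\varphi$, and satisfies
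\begin{equation}
\label{eq:info3}
I(\xi_s;\Pi\mid\Sigma_s=\Sigma^a)\le4h\eta .
\end{equation}

\paragraph{Step 5: Combining the pieces.}
For $x\in\{0,1\}^j$, define a random network $G_x$ as follows. The $s-1$ pieces of $\Sigma$ are activated by independent fair bits. The player that holds the $a$-th piece of $\varphi$ also activates that piece if $x_a=1$, and it determines its graph from $\Sigma^a$. All other players determine their graphs from $\Sigma$. The pieces of $\varphi$ lie in different clusters, so these rules do not conflict.

Let $\mu_x$ be the distribution of the transcript on $G_x$. The network $G_{\mathbf 0}$ is always $H$-free, by Step~2. The network $G_{\mathbf 1}$ always contains a copy of $H$, as all vertices of $\varphi$ are active and all of its pieces are satisfied. The correctness of the algorithm gives
\begin{equation}
\label{eq:far}
\|\mu_{\mathbf 0}-\mu_{\mathbf 1}\|\ge1/3 .
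\end{equation}

Let $e_a$ be the $a$-th unit vector. Conditioned on $\Sigma_s=\Sigma^a$, the transcript has distribution $\mu_{\mathbf 0}$ if $\xi_s=0$, and distribution $\mu_{e_a}$ if $\xi_s=1$. By~\eqref{eq:info3} and (I3), we have $\|\mu_{\mathbf 0}-\mu_{e_a}\|\le\sqrt{8h\eta}$.

For each $x$, the inputs of the players are independent, and $x_a$ affects only one of them. By the product property of Step~1, we can write $\mu_x(\tau)=g_0(\tau)\prod_{a=1}^j g_a(\tau,x_a)$ for every transcript $\tau$. Whenever $\mu_{\mathbf 0}(\tau)>0$, this gives
\[
\frac{\mu_{\mathbf 1}(\tau)}{\mu_{\mathbf 0}(\tau)}=\prod_{a=1}^j\frac{\mu_{e_a}(\tau)}{\mu_{\mathbf 0}(\tau)} .
\]
Nonnegative numbers $\rho_a$ satisfy $(1-\prod_a\rho_a)_+\le\sum_a(1-\rho_a)_+$, where $t_+=\max\{t,0\}$. Apply this to the ratios above, and take expectations over $\tau\sim\mu_{\mathbf 0}$. We obtain
\[
\|\mu_{\mathbf 0}-\mu_{\mathbf 1}\|\le\sum_{a=1}^j\|\mu_{\mathbf 0}-\mu_{e_a}\|\le h\sqrt{8h\eta}=\sqrt{0.08}<1/3,
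\]
which contradicts~\eqref{eq:far}.
\end{proof}

The case of two clusters gives our result on two-party reductions.

\begin{proof}[Proof of Theorem~\ref{thm:two-party}]
The cut defines a layout with two clusters and $C$ crossing edges. Let $d$ be its dimension. The parties can run an iteration of Algorithm~\ref{alg:announce} with $O(\log n)$ bits, as each sends its first suitable piece or reports that it has none. By Lemma~\ref{lem:announce}, we have $\cc=O((d+1)\log^2n)$.

In the non-induced problem, Lemma~\ref{lem:dimension} gives $\cc=O(\Ran_H(n)\,C\log^3n)$, so $T=O(\Ran_H(n)\log^2n)$.

In the induced problem, it gives $\cc=O((\Ran^\ind_H(n)\,C\log^2n)^2)$. Also $\cc\le n^2$, as one party can send its whole graph. The geometric mean of these bounds is $O(n\,\Ran^\ind_H(n)\,C\log^2n)$, so $T=O(n\,\Ran^\ind_H(n)\log n)$.
\end{proof}

\section{Gathering Clusters in \congest}
\label{sec:clusters}

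We now construct a layout with few crossing edges, in which each cluster is known to a single vertex. In this section, $G$ is a connected graph on $\nu\le n$ vertices, with a rooted spanning tree of depth $O(\log n)$. We write $\Vol(X)$ for the sum of the degrees in $G$ of the vertices of $X$.

\begin{lemma}
\label{lem:gather}
Given an integer $L\ge4\nu$, there is a deterministic \congest algorithm that takes $O((L+\nu^3/L)\log n)$ rounds and computes a layout to which $G$ conforms, such that:
\begin{itemize}
\item There are at most $2\nu^2/L$ crossing edges, and all vertices know the layout.
\item For each cluster $Q$, some vertex knows $G[Q]$.
\end{itemize}
\end{lemma}

\begin{proof}
We first make all small cuts known to every vertex. The clusters and the routes inside them can then be chosen without further communication.

\paragraph{Phase 1: Learning the small cuts.}
Let $\kappa=\lfloor3\nu^2/L\rfloor+1$. Call an edge set $Y\subseteq J$ a \emph{certificate} for an edge set $J$ if every cut that contains fewer than $\kappa$ edges of $Y$ contains no edge of $J\setminus Y$. Every $J$ has a certificate with at most $\kappa\nu$ edges, as in~\cite{NI92}: remove a maximal spanning forest $\kappa$ times, and take the union of these forests. If an edge that remains crosses a cut, then each of the $\kappa$ forests crosses it too.

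Certificates compose. Suppose that $Y_i$ is a certificate for $J_i$ for each $i$, and that $Y$ is a certificate for $\bigcup_iY_i$. A cut with fewer than $\kappa$ edges of $Y$ contains no other edge of $\bigcup_iY_i$. It therefore has fewer than $\kappa$ edges of each $Y_i$, and so it contains no other edge of $\bigcup_iJ_i$.

Moving up the tree, each vertex takes the union of its incident edges and the certificates of its children, and sends a certificate for this union to its parent. The root obtains a certificate $Y$ for $E(G)$. It broadcasts $Y$, along with the identifiers and degrees of all vertices, which it collects by pipelining. This phase takes $O(\kappa\nu\log n)=O((\nu+\nu^3/L)\log n)$ rounds.

\paragraph{Phase 2: Choosing the clusters.}
Let $e_Y(X,X')$ be the number of edges of $Y$ between disjoint sets $X$ and $X'$. All vertices run the following process locally, breaking ties in the same way. Start with $U=V(G)$. While $U$ is nonempty, choose a vertex $v\in U$ whose degree in $G$ is largest, and a set $Q$ with $v\in Q\subseteq U$ that minimizes
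\[
\Vol(Q)+L\cdot e_Y(Q,U\setminus Q).
\]
Make $Q$ a cluster with \emph{center} $v$, and remove it from $U$.

Comparing $Q$ with $U$, whose volume is at most $\nu\deg(v)$, gives
\begin{equation}
\label{eq:cut}
e_Y(Q,U\setminus Q)\le\nu\deg(v)/L .
\end{equation}
Comparing $Q$ with $Q\setminus X$ gives
\begin{equation}
\label{eq:flow}
\Vol(X)\le L\cdot e_Y(X,Q\setminus X)\qquad\text{for all }X\subseteq Q\setminus\{v\}.
\end{equation}

Let $Q_1,\dots,Q_i$ be the first $i$ clusters, with centers $v_1,\dots,v_i$. Let $C_i$ be the number of edges of $Y$ that join different sets among $Q_1,\dots,Q_i$ and the remaining set $U$. We show by induction that $C_i\le2\nu^2/L$, starting from $C_0=0$.

By~\eqref{eq:cut}, we have $C_i\le C_{i-1}+\nu^2/L\le3\nu^2/L<\kappa$. Each of these sets thus has fewer than $\kappa$ outgoing edges in $Y$, so every edge of $G$ between two of them belongs to $Y$. An edge at $v_t$ either stays inside $Q_t$ or is one of these $C_i$ edges. It follows that $\sum_{t\le i}\deg(v_t)\le\nu+2C_i$. Summing~\eqref{eq:cut} and using $L\ge4\nu$,
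\[
C_i\le\frac{\nu}{L}(\nu+2C_i)\le\frac{\nu^2}{L}+\frac{C_i}{2},
\]
which completes the induction. At the end, $G$ has at most $2\nu^2/L$ edges between clusters. All of them are in $Y$, so every vertex knows the layout.

\paragraph{Phase 3: Gathering.}
Consider a cluster $Q$ with center $v$, and give capacity $L$ to each edge of $Y$ inside $Q$. By~\eqref{eq:flow} and the max-flow min-cut theorem, there is an integral flow that sends $\deg(w)$ units from every $w\in Q\setminus\{v\}$ to $v$. Decompose it into simple paths, discarding cycles. The clusters are disjoint, so over all clusters each edge lies on at most $L$ paths, and each path has length less than $\nu$.

All vertices compute the same paths, and the same schedule from Theorem~\ref{thm:lmr}. Each vertex $w$ sends one of its incident edges along each of its paths. After $O(L)$ rounds, every center knows all edges incident to its cluster.
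\end{proof}

\section{Deterministic Detection of Every Connected Pattern}
\label{sec:wrapper}

We split the proof of Theorem~\ref{thm:derandomization} into two parts. Lemma~\ref{lem:in-ball} handles subgraphs of logarithmic radius, and a standard ball-growing argument~\cite{Awe85} then reduces general networks to these. Define
\[
B(\nu)=\begin{cases}
\nu^{3/2}+\nu\,(\Ran_H(n)\log n)^{1/2}&\text{in the non-induced problem,}\\
\nu^{3/2}+\nu^{4/3}\,(\Ran^\ind_H(n)\log n)^{2/3}&\text{in the induced problem.}
\end{cases}
\]

\begin{lemma}
\label{lem:in-ball}
Let $S$ be a set of $\nu$ vertices of the network $G$, given with a rooted spanning tree of $G[S]$ of depth $O(\log n)$. Then $H$ can be detected in $G[S]$ deterministically in $O(B(\nu)\log^2n)$ rounds.
\end{lemma}

\begin{proof}
Start with $L=\lceil4\nu^{3/2}\rceil$, and apply Lemma~\ref{lem:gather} to $G[S]$. Every vertex of $S$ locally computes the dimension $d$ of the resulting layout. If $d>L$, double $L$ and repeat.

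The layout has at most $2\nu^2/L$ crossing edges. By Lemma~\ref{lem:dimension},
\[
d=O\Bigl(\frac{\Ran_H(n)\,\nu^2\log n}{L}\Bigr)
\qquad\text{or}\qquad
d=O\Bigl(\frac{\Ran^\ind_H(n)^2\,\nu^4\log^2n}{L^2}\Bigr)
\]
in the non-induced and induced problems, respectively. In both cases, the doubling stops with $L=O(B(\nu))$. Since $\nu^3/L\le L$ in every attempt, all attempts together take $O(B(\nu)\log n)$ rounds.

Now run Algorithm~\ref{alg:announce} on the final layout. In each iteration, the vertex that knows $G[Q]$ finds the first suitable piece in the cluster $Q$, if there is one. The first piece over all clusters is found by a convergecast on the tree and is then broadcast, in $O(\log n)$ rounds. By Lemma~\ref{lem:announce}, the answer is correct, and there are $O((d+1)\log n)=O(B(\nu)\log n)$ iterations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:derandomization}]
Each connected component elects a leader and builds a spanning tree in $O(n)$ rounds. A token traverses this tree in depth-first order. All vertices are initially \emph{live}.

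When the token reaches a live vertex $v$, it waits while $v$ does the following. Let $S_i$ be the set of vertices within distance $ih$ of $v$ in the subgraph induced by the live vertices. The vertex $v$ finds the least $i\ge0$ with $|S_{i+1}|\le2|S_i|$. We have $i\le\log n$, so this takes $O(\log^2n)$ rounds, and yields a breadth-first tree of $G[S_{i+1}]$ of depth $O(\log n)$. Lemma~\ref{lem:in-ball} is applied to $S_{i+1}$, and $v$ rejects if a copy is found. The vertices of $S_i$ then stop being live, though they still forward the token.

Every copy that is found is a copy in $G$, as each tested graph is an induced subgraph of $G$. Conversely, take a copy in $G$, and consider the first step in which one of its vertices stops being live. All of its vertices are live before this step, and they are within distance $h-1$ of one another in the live subgraph. The copy is therefore contained in $S_{i+1}$, and some vertex rejects.

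The sets $S_i$ that are removed in different steps are disjoint, so the sizes of the tested sets sum to at most $2n$. The ratio $B(\nu)/\nu$ is nondecreasing in $\nu$. The total number of rounds is thus
\[
O\Bigl(n\log^2n+2n\cdot\frac{B(n)}{n}\log^2n\Bigr)=O(B(n)\log^2n),
\]
which gives both bounds of the theorem.
\end{proof}

\end{document}
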